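# A recursive estimator of the Fréchet mean on the whole hypersphere: global consistency for smooth positive densities by the choice of weights alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental Fréchet mean estimator (*iFME*) moves its current estimate a fraction $1/n$ of the way along the geodesic to the $n$-th sample. It is consistent for data in a spherical cap smaller than a hemisphere, but on the whole sphere it can be trapped at a local minimum of the Fréchet function. We show that changing only $n^{o(1)}$ of the first $n$ weights, without looking at the data, removes this obstruction. We give an explicit random choice of weights such that, for each smooth strictly positive density, almost every realization makes the estimator converge in probability to the set of global Fréchet means. Moreover, a single deterministic sequence works for all strictly positive real-analytic densities on all spheres and projective spaces. For a unique nondegenerate mean, a variant has error $O_P(\log n/\sqrt n)$ along a set of sample sizes of density one. Finally, on each sphere we give a positive analytic density for which no deterministic weights in $[0,1]$ yield almost sure convergence to the mean, or an error $o_P(1/\log n)$ along all sample sizes.

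## 1 Introduction

Directions, rotations and planar shapes are represented by points of spheres and projective spaces. The standard notion of location for such data is the *Fréchet mean* (FM), a minimizer of the expected squared geodesic distance. When samples $X_1,X_2,\dots$ arrive one at a time, it is attractive to estimate the FM by the recursion

$$M_1=X_1,\qquad M_n=M_{n-1}\,\#_{t_n}X_n, \tag{1}$$

where $m\#_t x$ is the point at fraction $t$ of the shortest geodesic from $m$ to $x$. This stores one point and solves no optimization problem.

In [17], Sturm proved that (1) with the Euclidean weights $t_n=1/n$ is consistent in non-positive curvature. In [16], Salehian et al. studied it on the hypersphere under the name *iFME*, for data in a ball of radius less than $\pi/2$, and suggested that weights adapted to the manifold could do better. Results for data in balls were also obtained in [1,14,18], and recent finite-sample bounds appear in [7].

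The usual models of directional statistics, such as von Mises–Fisher and Bingham laws and their mixtures, satisfy no such support condition. For them the Fréchet function can have several local minima. Since (1) is a stochastic gradient descent, the general theory only brings it to the critical set [6].

The known remedy is to inject isotropic noise, as in simulated annealing [11]. In [2,3], Arnaudon and Miclo run a Brownian motion between the moves toward the samples and obtain convergence in probability to the global means. Their results cover more manifolds and distributions than ours, but their process is no longer a geodesic average of the data. The sampling noise is not an obvious substitute for Brownian motion. With a small constant step, stochastic gradient descent favours the minima of an energy that depends on the law of the noise, and these need not minimize the objective [4].

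In this paper we show that (1) itself finds the global FM if its weights are chosen suitably. For each smooth positive density, almost every realization of an explicit random weight sequence is weakly consistent. Almost every realization also works simultaneously for all positive analytic densities (Theorem 1). To our knowledge, this is the first such result for (1) with prescribed weights. For a unique nondegenerate mean, a variant has a nearly parametric rate at most sample sizes (Theorem 2). On spheres, neither "in probability" nor "most sample sizes" can be improved to "almost surely" or "all sample sizes" (Theorem 3). These results are asymptotic, and we make no claim about practical sample sizes.

The mechanism is geometric. On a sphere the possible steps $\mathrm{Log}_mX$ fill a *round* ball, whatever the positive density is. We arrange that an escape from a local minimum needs a rare pattern of large weights, far rarer than the samples that make use of it. The cost of an escape then depends only on the set of possible steps, which is isotropic, and no longer on their unknown law.

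The action functional used below is that of Freidlin and Wentzell [10]. Identifying a rate function through a balance of fluxes is in the spirit of Puhalskii [15], and Lemma 5 is a Sard-type statement of the kind proved in [9].

## 2 Riemannian Geometry of the Hypersphere and Related Spaces

Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $k\ge1$ **whose injectivity radius equals its diameter $D$**. Examples are $\mathbb S^k$ and the projective spaces [5], including $SO(3)$ and the spaces of planar shapes.

The map $\mathrm{Exp}_m$ sends the open ball $\{|v|<D\}$ diffeomorphically onto a set of full volume, with inverse $\mathrm{Log}_m$. Its Jacobian $J(m,v)$ is positive on this ball and smooth up to the boundary. We have $m\#_tx=\mathrm{Exp}_m(t\,\mathrm{Log}_mx)$.

The samples are i.i.d. with a **smooth, strictly positive density $\rho$**. Constants $c,C>0$ may depend on $\mathcal M$, $\rho$ and other fixed parameters, and may change from line to line. The vector $\mathrm{Log}_mX$ has density $\rho(\mathrm{Exp}_mv)J(m,v)$. Hence, for small $t>0$ and fixed $0<\lambda<1$,

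$$m\#_tX\text{ has density}\le Ct^{-k}\text{ everywhere, and}\ge c(\lambda)\text{ within distance }\lambda tD\text{ of }m. \tag{2}$$

Let $F(m)=\frac12E\,d(m,X)^2$, shifted by a constant so that $\min F=0$. The set of Fréchet means is $\mathcal F=\{F=0\}$. Writing the expectation as an integral over $\{|v|<D\}$ shows that $F$ is smooth. Also $\nabla F(m)=-E\,\mathrm{Log}_mX$, so $|\nabla F|\le D$.

The *action* of a Lipschitz path $\gamma:[0,\tau]\to\mathcal M$ is

$$I(\gamma)=\frac14\int_0^\tau|\dot\gamma+\nabla F|^2=\frac14\int_0^\tau\big(|\dot\gamma|^2+|\nabla F|^2\big)+\frac{F(\gamma(\tau))-F(\gamma(0))}2. \tag{3}$$

Let $V(a,b)\ge0$ be the infimum of $I$ over paths of any duration from $a$ to $b$. Then, for every $C^1$ curve $\gamma$ joining $a$ and $b$,

$$V(a,b)-V(b,a)=F(b)-F(a),\qquad V(a,b)\le\int_\gamma|\nabla F|\,ds. \tag{4}$$

The identity follows by reversing paths in (3). The inequality follows by traversing $\gamma$ at speed $|\nabla F|+\eta$ and letting $\eta\to0$. In particular $V(a,b)\le D\,d(a,b)$.

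## 3 Weak Consistency on the Whole Sphere

Fix *background weights* $b_n\in[1/n,1]$ with $\sum b_n^2<\infty$, for example $b_n=1/n$. For $j\ge2$, *stage $j$* starts at the index $n_j=\lceil e^{j^3}\rceil$ and consists of $(j^2)!$ consecutive *rounds*. Each round has

- $j^2$ *short* steps of weight $j^{-3}$, followed by
- one *long* step, whose weight is $|Z|j^{-3/2}$ clipped to the interval $[j^{-3},j^{-3/4}]$.

Here each round has its own standard normal variable $Z$, independent of everything else. Outside the stages, $t_n=b_n$.

Stage $j$ has $e^{O(j^2\log j)}$ steps and ends before $2n_j$. So only $n^{o(1)}$ of the first $n$ weights are altered. The construction does not involve $\mathcal M$ or $\rho$.

We write $\mathbb P,\mathbb E$ for probability and expectation over the weights $\mathbf t=(t_n)$, and $P_{\mathbf t}$ for probability over the samples with $\mathbf t$ fixed. We call $\mathbf t$ *consistent for $\rho$* if

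$$P_{\mathbf t}\big(d(M_n,\mathcal F)>\varepsilon\big)\to0\quad\text{for every }\varepsilon>0.$$

We call $\rho$ *Gevrey* if, for some $C$, $\|\Delta^l\rho\|_{L^2}\le(Cl)^{Cl}$ for all $l\ge1$. Real-analytic functions on spheres and projective spaces are Gevrey, since they satisfy $\|\Delta^l\rho\|_{L^2}\le C^{l+1}(2l)!$ [12].

**Theorem 1 (Global Weak Consistency).** *Let $\mathcal M$ be as in Section 2.*

*(a) For each smooth positive density $\rho$, almost every $\mathbf t$ is consistent for $\rho$.*

*(b) Almost every $\mathbf t$ is consistent for all positive Gevrey densities simultaneously.*

*In particular, there is one deterministic sequence in $(0,1]$, differing from $1/n$ at only $n^{o(1)}$ of the first $n$ indices, which is consistent for every positive real-analytic density on every sphere and projective space.*

The last assertion follows from (b), as there are countably many such spaces. The proof has two parts. We first average over the weights and identify the equilibrium of a stage. We then show that a typical fixed sequence is accurate at *every* time.

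We begin with an estimate for fixed weights. Taylor's formula gives

$$F(M_n)\le F(M_{n-1})-t_n|\nabla F(M_{n-1})|^2+t_n\zeta_n+Ct_n^2, \tag{5}$$

where the $\zeta_n$ are martingale differences with $|\zeta_n|\le2D^2$. For a run of consecutive steps, let $S$ denote the partial sums of $t_n\zeta_n$ over that run.

**Lemma 1 (Confinement).** *Suppose $[\delta-h,\delta+h]$ contains no critical value of $F$, where $h>0$. There are $\sigma,c>0$ and $T_0\ge1$ such that the following holds for every run with fixed weights and $\sum t_n^2\le\sigma$. The event $\max|S|\le h/8$ fails with probability at most $2\exp(-c/\sum t_n^2)$, and on this event:*

*(i) $F$ never exceeds an earlier value in the run by more than $h/2$;*

*(ii) if $\sum t_n\ge T_0$ and the run starts in $\{F<\delta\}$, then it ends there.*

*Proof.* The probability bound is the maximal Azuma inequality. Summing (5) gives (i) if $C\sigma\le h/4$. For (ii), if $F<\delta-h$ at some time, apply (i). Otherwise the run stays in $\{|F-\delta|\le h\}$, where $|\nabla F|$ is bounded below. For large $T_0$ this contradicts the sum of (5). ∎

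After averaging over the variables $Z$, the positions $m_0,m_1,\dots$ between the rounds of stage $j$ form a homogeneous Markov chain. Let $K_j$ be its kernel, and let $Q_\nu$ be its law when started from $\nu$ and run forever. Put

$$\beta=2j^2/D^2.$$

Join consecutive positions by geodesics traversed in time $1/j$. For a positive integer $T$, let $I_T$ be the action of this path on $[0,T]$.

**Lemma 2 (Upper and Lower Bounds).**

*(i) For fixed $T$ and $s\ge0$, $\ \sup_xQ_x(I_T\ge s)\le e^{-\beta(s-o(1))}$ as $j\to\infty$.*

*(ii) Given $a,b\in\mathcal M$ and $\eta>0$, there are $\tau>0$ and open sets $U\ni a$, $U'\ni b$ such that, for large $j$ and all $x\in U$,*

$$K_j^{\lfloor j\tau\rfloor}(x,\cdot)\ge e^{-\beta(V(a,b)+\eta)}\,\mathrm{vol}\quad\text{on }U'.$$

*Proof.* Consider one round from $x$. Let $x'$ be the position after the short steps, and $y$ the position after the long step, whose weight is $t$. Put

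$$e=j\,\mathrm{Log}_xx'+\nabla F(x),\qquad \xi=j\,\mathrm{Log}_xy+\nabla F(x).$$

The short steps stay within $D/j$ of $x$. In normal coordinates at $x$, each of them equals $j^{-3}$ times the sum of $-\nabla F(x)$, a bounded martingale difference, and $O(1/j)$. Azuma's inequality therefore gives, uniformly in $x$,

$$E\exp(cj^2|e|^2)\le C. \tag{6}$$

The whole round stays within $Cj^{-3/4}$ of $x$. For any $y$ in this range, normal coordinates give

$$|\xi-e|=j\,d(x',y)+O(j^{-1/2}). \tag{7}$$

**Upper Bound.** We have $j\,d(x',y)\le jtD\le D|Z|/\sqrt j+Dj^{-2}$. Apply (7) to each round. For $0<\eta<1$ we get

$$I_T\le\frac1{4j}\sum_{l=1}^{jT}\Big(\frac{D|Z_l|}{\sqrt j}+|e_l|+\frac C{\sqrt j}\Big)^2\le\frac{1+\eta}{2\beta}\sum_lZ_l^2+\frac C{\eta j}\sum_l\Big(|e_l|^2+\frac1j\Big).$$

By (6), applied conditionally in each round, the last term exceeds $\eta$ with probability at most $C^{jT}e^{-c\eta^2j^3}$. Chernoff's bound gives

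$$Q_x\Big(\sum_lZ_l^2\ge2\beta r\Big)\le\eta^{-jT/2}e^{-(1-\eta)\beta r}.$$

Since $j=o(\beta)$ and $\beta=o(j^3)$, letting $j\to\infty$ and then $\eta\to0$ proves (i).

**Lower Bound.** Fix $L,\eta'>0$. We claim that for large $j$, at every $y$ with $|\xi|\le L$, the density of $K_j(x,\cdot)$ is at least

$$\exp\Big(-\frac{j(|\xi|^2+\eta')}{2D^2}\Big). \tag{8}$$

Fix such a $y$ and a small $r>0$. By (6), $|e|\le r$ with probability at least $1/2$. Then $j\,d(x',y)\le|\xi|+2r$ by (7). Independently, $jtD\in[|\xi|+3r,|\xi|+4r]$ with probability at least $\exp(-j(|\xi|+4r)^2/2D^2)$. When both events occur, (2) applies with $\lambda=(L+2r)/(L+3r)$. Taking $r$ small proves (8).

Now choose a smooth path from $a$ to $b$, of duration $\tau$ and action less than $V(a,b)+\eta/4$. For $x$ near $a$ and $y$ near $b$, perturb it to a path $\gamma$ from $x$ to $y$ with action less than $V(a,b)+\eta/2$ and uniformly bounded $C^2$ norm.

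Put $n=\lfloor j\tau\rfloor$, and restrict each $m_l$, $0<l<n$, to the ball of radius $j^{-2}$ about $\gamma(l\tau/n)$. Then $|\xi_l|=|\dot\gamma+\nabla F|(l\tau/n)+O(1/j)$. Multiply the bounds (8) and the volumes of these balls. The density of $m_n$ at $y$ is at least

$$\exp\big(-\beta(I(\gamma)+\tau\eta'/4)-O(j\log j)\big).$$

Taking $\eta'$ small proves (ii). ∎

The two bounds match because the longest possible step has the same length in every direction and at every point. The density $\rho$ affects them only through $F$ and terms of order $o(\beta)$.

The kernel $K_j$ is Feller on a compact space, so it has an invariant probability measure $\pi_j$.

**Lemma 3 (Equilibrium).** *For fixed $s\ge0$ and $\eta>0$, and all large $j$,*

$$\pi_j\{F\ge s\}\le e^{-\beta(s-\eta)},\qquad \pi_j\ge e^{-\beta(F+\eta)}\,\mathrm{vol}.$$

*Proof.* On a compact metric space, every sequence of probability measures has a subsequence satisfying a large deviation principle at a given speed [8, Lemma 4.1.23]. Thus every subsequence has a further subsequence, and a lower semicontinuous $W$ with $\min W=0$, for which

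$$\liminf\beta^{-1}\log\pi_j(A)\ge-\inf_AW\ \ (A\text{ open}),\qquad\limsup\beta^{-1}\log\pi_j(A)\le-\inf_AW\ \ (A\text{ closed}).$$

We show that $W=F$.

Invariance and Lemma 2(ii) give $W(b)\le W(a)+V(a,b)$. So $W$ is finite and Lipschitz. By (4), the function $\psi=W-F$ satisfies

$$\psi(b)-\psi(a)\le V(b,a)\le\int_\gamma|\nabla F|\,ds \tag{9}$$

for every curve $\gamma$ joining $a$ and $b$. Let $\mathcal Z$ be the critical set of $F$. By Lemma 5 in the Appendix, the compact set $\psi(\mathcal Z)$ has Lebesgue measure zero.

Suppose $\psi$ is not constant on $\mathcal Z$. Then there are $u$ and $h>0$ such that the open sets

$$A_-=\{\psi<u-h\},\qquad A_+=\{\psi>u+h\}$$

are nonempty and cover $\mathcal Z$. In the stationary chain, let $p_{-+}$ be the probability that $m_0\in A_-$ and that the next visit to $A_-\cup A_+$ exists and is in $A_+$. Define $p_{+-}$ symmetrically. The two kinds of passage alternate, so their counts in any time interval differ by at most one. Hence $p_{-+}=p_{+-}$.

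Put $s_*=\inf\{W(a)+V(a,b):a\in A_-,\,b\in A_+\}$. We have

$$n\,p_{-+}\ge Q_{\pi_j}(m_0\in A_-,\,m_n\in A_+).$$

So Lemma 2(ii) gives $p_{-+}\ge e^{-\beta(s_*+o(1))}$.

In the other direction, for $a\in A_-$ and $b\in A_+$, (4) gives

$$W(b)+V(b,a)=W(a)+V(a,b)+\psi(b)-\psi(a)\ge s_*+2h.$$

A passage from $A_+$ to $A_-$ completed by time $T$ therefore has $W(m_0)+I_T\ge s_*+2h$. A longer passage stays, up to time $T$, in a region where $|\nabla F|$ is bounded below. By (3), it satisfies the same inequality if $T$ is a large constant. Split the range of $W(m_0)$ into short intervals and apply Lemma 2(i). This gives $p_{+-}\le e^{-\beta(s_*+2h-o(1))}$, a contradiction.

So $\psi$ is constant on $\mathcal Z$. For any $y$, the trajectory of $-\nabla F$ through $y$ accumulates forward at some $z\in\mathcal Z$ and backward at some $z'\in\mathcal Z$. Then $V(y,z)=V(z',y)=0$, and (9) gives $\psi(z')\le\psi(y)\le\psi(z)$. Thus $\psi$ is constant. Since $\min W=\min F$, we get $W=F$.

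The whole sequence therefore satisfies the principle with rate $F$, which gives the first assertion. For the second, apply invariance and Lemma 2(ii) with $a=b$, and cover $\mathcal M$ by finitely many small sets $U'$. ∎

Lemma 3 alone does not prove the theorem. A stage is so long that rare patterns of weights do occur in it, and we need accuracy at those times too. The next lemma uses two facts: each pattern moves only a small amount of probability, and the effects of many patterns are very unlikely to overlap.

**Lemma 4 (Fixed Weights).** *Let $O\supset\mathcal F$ be open and $\varepsilon>0$. Put $u_j=\max_{n_j\le n<n_{j+1}}P_{\mathbf t}(M_n\notin O)$. For all large $j$,*

$$\mathbb P(u_j>\varepsilon)\le\exp\big(-\exp(j^{1/4})\big). \tag{10}$$

*Proof.* We may assume $O\ne\mathcal M$. By Sard's theorem, choose $0<h<\delta$ such that $[\delta-h,\delta+h]$ contains no critical value and $\{F\le\delta+h\}\subset O$. Let $G=\{F<\delta\}$.

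Fix a large integer $T\ge T_0$. For $j\ge T$, divide stage $j$ into $N=(j^2)!/(jT)$ *blocks* of $jT$ rounds. Let $Y_0$ be the position before the stage and $Y_b$ the position after block $b$.

Every realization of a block has $\sum t_n\ge T$ and $\sum t_n^2\le2Tj^{-1/2}$. By Lemma 1, a block started in $G$ stays in $O$ and ends in $G$, except with $P_{\mathbf t}$-probability at most

$$q=e^{-c\sqrt j}.$$

The same holds, with $o(1)$ in place of $q$, for the run of background weights between two stages.

For $2\le a\le b\le N$, define

$$s(a,b)=P_{\mathbf t}(Y_{a-1}\in G;\ Y_a,\dots,Y_b\notin G),\qquad r(b)=P_{\mathbf t}(Y_1,\dots,Y_b\notin G).$$

Decomposing by the last visit to $G$ gives

$$P_{\mathbf t}(Y_b\notin G)=r(b)+\sum_{a=2}^bs(a,b). \tag{11}$$

The quantity $s(a,b)$ is at most $q$, is nonincreasing in $b$, and depends only on the weights up to block $b$.

**Excursions from $G$.** We claim that, for large $j$,

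$$\mathbb E\Big[\sum_{b=a}^Ns(a,b)\,\Big|\,\text{weights up to block }a-1\Big]\le\theta:=e^{-\beta h/3}. \tag{12}$$

Let $\nu$ be the law of $Y_{a-1}$ under $P_{\mathbf t}$. The last weight used is at least $j^{-3}$, so $\nu\le Cj^{3k}\,\mathrm{vol}$ by (2). Lemma 3 then gives

$$\nu\le e^{\beta(\delta+h/4)}\pi_j\quad\text{on }G. \tag{13}$$

For the averaged chain, put $y_l=m_{ljT}$ and $E_l=\{y_0\in G;\ y_1,\dots,y_l\notin G\}$. The left side of (12) is $B=\sum_{l=1}^{N-a+1}Q_\nu(E_l)$.

Let $f(x)$ be the $Q_x$-probability that $F(m_i)\ge\delta+h$ for some $0\le i\le jT$. By stationarity and Lemma 3,

$$\pi_j(f)\le e^{-\beta(\delta+3h/4)}. \tag{14}$$

Suppose that no such $i$ exists but $m_{jT}\notin G$. If $F(m_i)<\delta-h$ for some $i$, then $I_T\ge h$ by (4). Otherwise all the $m_i$ lie in $\{|F-\delta|\le h\}$, and $I_T\ge h$ by (3), provided $T$ was chosen large. By Lemma 2(i), this event has probability at most $\kappa=e^{-\beta h/2}$ from any start. The Markov property now gives

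$$B\le\sum_{l\ge0}Q_\nu[1_{E_l}f(y_l)]+\kappa(1+B).$$

In a two-sided stationary chain, the events that the last visit to $G$ up to time $0$ occurred $l$ blocks ago are disjoint. Hence $\sum_lQ_{\pi_j}[1_{E_l}f(y_l)]\le\pi_j(f)$. With (13) and (14), this yields $B\le\kappa+\kappa(1+B)$, which proves (12).

**Overlapping excursions.** Put $R=\lfloor\varepsilon/(8q)\rfloor$ and

$$\Sigma=\sum_{2\le a_1<\dots<a_R\le b\le N}s(a_1,a_2-1)\cdots s(a_{R-1},a_R-1)\,s(a_R,b).$$

Apply (12) to the sum over $b$, then to the sum over $a_R-1$, and so on. This gives $\mathbb E\Sigma\le N\theta^R$.

Suppose $\sum_as(a,b)>\varepsilon/4\ge2Rq$ for some $b$. Each term is at most $q$, so we can form $R$ successive disjoint groups of indices $a$, each with sum in $[q,2q)$. Expand the product of these $R$ sums and use $s(a_i,b)\le s(a_i,a_{i+1}-1)$. We obtain $\Sigma\ge q^R$. By Markov's inequality, for large $j$,

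$$\mathbb P\Big(\max_b\sum_as(a,b)>\varepsilon/4\Big)\le N(\theta/q)^R\le e^{j^3-R}. \tag{15}$$

**Reaching $G$.** Apply Lemma 2(ii) with $b\in\mathcal F$ and use compactness. There are constants $L,T'$ such that, from any start, the averaged chain visits $\{F<\delta-h\}$ within $T'$ blocks with probability at least $e^{-\beta L}$. By Lemma 1(i), it then ends that block in $G$ with probability at least $1/2$. Since $\log N\sim2j^2\log j$, for large $j$,

$$\mathbb E\,r(N)\le\big(1-\tfrac12e^{-\beta L}\big)^{\lfloor N/T'\rfloor}\le\exp(-e^j). \tag{16}$$

Call a stage *good* if $r(N)\le\varepsilon/4$ and the event in (15) does not occur. Since $R$ grows like $e^{c\sqrt j}$, (15) and (16) show that stages $j-1$ and $j$ are both good, except with probability at most the bound in (10).

Suppose they are. By (11), stage $j-1$ ends outside $G$ with $P_{\mathbf t}$-probability at most $\varepsilon/2$. Confinement then bounds $P_{\mathbf t}(Y_0\notin G)$, $P_{\mathbf t}(Y_1\notin G)$ and all $r(b)$ in stage $j$ by $\varepsilon/2+o(1)$. By (11), $P_{\mathbf t}(Y_b\notin G)\le3\varepsilon/4+o(1)$ for every $b$.

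Each $n\in[n_j,n_{j+1})$ lies in a block or a background run that starts at some $Y_b$. So $u_j\le3\varepsilon/4+o(1)$, where the $o(1)$ is deterministic. ∎

**Convergence (proof of Theorem 1).** Let $O$ range over the finite unions of sets from a countable base of $\mathcal M$, and let $\varepsilon$ range over the positive rationals. Every neighbourhood of the compact set $\mathcal F$ contains such an $O\supset\mathcal F$. Part (a) follows from Lemma 4 and the Borel–Cantelli lemma.

For (b), fix $O$, $\varepsilon$ and an integer $A\ge1$. Let $\mathcal G_A$ be the set of smooth positive densities with $\|\rho\|_{L^2}\le A$ and $\|\Delta^l\rho\|_{L^2}\le(Al)^{Al}$ for all $l\ge1$.

The part of such a $\rho$ belonging to Laplace eigenvalues above $e(Al)^A$ has $L^2$ norm at most $e^{-l}$. By Weyl's law, the remaining eigenfunctions span a space of dimension polynomial in $l$. Take $l=3(j+1)^3$. Then, for large $j$, $\mathcal G_A$ splits into at most $\exp(j^C)$ cells of $L^1$-diameter at most $e^{-2(j+1)^3}$.

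If $\rho$ and $\rho'$ lie in the same cell, the laws of their first $n_{j+1}$ samples differ by $o(1)$ in total variation. Hence, for large $j$,

$$|u_j(\rho)-u_j(\rho')|\le\varepsilon\quad\text{for every }\mathbf t.$$

Call $\rho$ *$j$-regular* if it satisfies (10) for this $O$ and $\varepsilon$. Select one $j$-regular density from each cell that contains one. The series $\sum_j\exp(j^C-\exp(j^{1/4}))$ converges. So almost surely, for all large $j$, every selected density has $u_j\le\varepsilon$, and therefore every $j$-regular density in $\mathcal G_A$ has $u_j\le2\varepsilon$.

Intersect these almost sure events over the countably many triples $(O,\varepsilon,A)$. A positive Gevrey density lies in some $\mathcal G_A$. By Lemma 4, it is $j$-regular for all large $j$ whenever $O\supset\mathcal F$. This proves (b). ∎

## 4 Rate of Convergence

The stages are so sparse that, at most sample sizes, the accuracy is governed by the background weights. Let $\mathcal N$ be the set of $n$ with $(1+1/j)n_j\le n<n_{j+1}$ for some $j$. It has natural density one.

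**Theorem 2 (Rate).** *Take $b_n=\max(1,\log^2n)/n$, and let $\mathbf t$ be a realization of the weights that is consistent for the smooth positive density $\rho$. If the FM $a$ is unique and $\mathrm{Hess}\,F(a)$ is positive definite, then*

$$d(M_n,a)=O_P(\log n/\sqrt n)\quad\text{as }n\to\infty\text{ in }\mathcal N.$$

*Proof.* Choose small $0<h<\delta$ as in Lemma 1, so that $|\nabla F|^2\ge cF$ and $d(\cdot,a)^2\le CF$ on $\{F<\delta+h\}$. Let $n'$ be the last index of stage $j$. For $n'\le l<n_{j+1}$, let $H_l$ be the event that $F(M_i)<\delta+h$ for all $n'\le i\le l$. By consistency and Lemma 1(i), $P_{\mathbf t}(H_l)\to1$ uniformly in $l$.

Put $f_l=E[F(M_l)1_{H_l}]$. By (5),

$$f_l\le(1-cb_l)f_{l-1}+Cb_l^2.$$

For large $l$ we have $b_{l-1}\le b_l(1+cb_l/2)$. Therefore

$$f_l-\tfrac{2C}cb_l\le(1-cb_l)\big(f_{l-1}-\tfrac{2C}cb_{l-1}\big).$$

If $(1+1/j)n_j\le n<n_{j+1}$ and $j$ is large, then $\sum_{n'<l\le n}b_l\ge j^5/3$. Hence $f_n\le\frac{2C}cb_n+O(e^{-cj^5/3})=O(b_n)$. Markov's inequality completes the proof. ∎

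## 5 Limits of Any Choice of Weights

We now show that the mode of convergence in Theorem 1 and the exceptional sample sizes in Theorem 2 cannot be avoided.

**Theorem 3.** *On $\mathbb S^k$, $k\ge1$, let $\rho(x)\propto1+\alpha x_1-x_1^2/2$, with $\alpha>0$ sufficiently small. Its FM is the single point $a=(1,0,\dots,0)$. Let $(t_n)$ be any deterministic sequence in $[0,1]$.*

*(i) If $M_n\to a$ in probability, then $\limsup t_n\log n>0$. Moreover, for some $c>0$ and infinitely many $n$,*

$$P\big(d(M_n,a)\ge c/\log n\big)\ge1/4.$$

*In particular, the Euclidean weights are not consistent.*

*(ii) $M_n$ does not converge to $a$ almost surely.*

*Proof.* The function $\Theta(s)=\frac12\arccos^2s$ is strictly decreasing and strictly convex. For uniform $x$, condition on $s=\langle m,x\rangle$. This gives

$$F(m)=\text{const}-c\big(\alpha\lambda_1m_1+\lambda_2m_1^2/2\big),$$

where

$$\lambda_1=-E[s\,\Theta(s)]>0,\qquad\lambda_2=\tfrac{k+1}k\,\mathrm{Cov}\big(\Theta(s),s^2\big)>0.$$

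The last inequality holds because the even part of $\Theta$ increases with $|s|$. For $\alpha<\min(1/2,\lambda_2/\lambda_1)$, the point $a$ is the unique global minimum and $-a$ is a strict local minimum. Choose $[\delta-h,\delta+h]\subset(F(-a),\max F)$. It contains no critical value, and $\{F\le\delta+h\}$ consists of two disjoint caps.

Assume from now on that $M_n\to a$ in probability, as otherwise there is nothing to prove. For some $r>0$, the step $d(M_{n-1},M_n)=t_n\,d(M_{n-1},X_n)$ satisfies

$$P\big(d(M_{n-1},M_n)\ge rt_n\big)\ge1/2. \tag{17}$$

Hence $t_n\to0$.

With positive probability, any given number of initial samples lie in a small ball about $-a$, and then so does the estimate. It follows that $\sum t_n=\infty$. Divide the indices into consecutive *windows* $w=1,2,\dots$, each of total weight in $[T_0,T_0+1]$. Let $p_w$ be the supremum, over starting points, of the probability that $\max|S|>h/8$ in window $w$.

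If $\sum p_w<\infty$, then Lemma 1 keeps the estimate in the cap about $-a$ forever with positive probability, since late steps are too short to cross between the caps. So

$$\sum_wp_w=\infty. \tag{18}$$

(i) We have $p_w\le2\exp(-c/\max_{n\in w}t_n)$, and the indices in window $w$ are at least $w$. So $t_n\log n\to0$ would contradict (18). The second assertion follows from (17) and the triangle inequality.

(ii) Fix a small $\varepsilon>0$. In a late window, mark the $r_w$ largest weights, where $r_w$ is the least number for which their sum is at least $\varepsilon$. This sum is at most $2\varepsilon$, so every unmarked weight is at most $2\varepsilon/r_w$. The marked steps contribute at most $4\pi^2\varepsilon\le h/16$ to $S$. Azuma's inequality for the unmarked steps gives

$$p_w\le2e^{-cr_w/\varepsilon},$$

with $c$ independent of $\varepsilon$.

Let $H=\{x:x_1\ge0,\ x_2\ge1/2\}$ and $c_0=P(X\in H)>0$. Choose $\varepsilon$ so that $e^{-c/\varepsilon}\le c_0$. Then $\sum_wc_0^{r_w}=\infty$ by (18).

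Condition on the past and on all marked samples of window $w$ lying in $H$. The latter event has probability $c_0^{r_w}$. Suppose the estimate stays within a small distance $\varepsilon'$ of $a$ from the start to the end of the window, and follow its second coordinate. To first order, a marked step increases it by at least $t_n/4$, while an unmarked step has mean $O(\varepsilon't_n)$. Thus

$$2\varepsilon'\ge\varepsilon/4-C\varepsilon'-|S'|-C\sum_{n\in w}t_n^2,$$

where $S'$ is a martingale sum of variance $O(\sum_{n\in w}t_n^2)=o(1)$. If $\varepsilon'$ is small compared with $\varepsilon$, this has probability at most $1/2$ in late windows.

So, given the past, the estimate is outside the $\varepsilon'$-ball at some time in window $w$ with probability at least $c_0^{r_w}/2$. By the conditional Borel–Cantelli lemma, this happens infinitely often almost surely. ∎

## 6 Conclusion

The geodesic recursion (1) does not need the data to lie in a hemisphere. On spheres and projective spaces, a sparse change of the Euclidean weights, fixed in advance, makes it weakly consistent for all positive analytic densities, however many local minima their Fréchet functions have. It needs no auxiliary motion and stores no data beyond the current estimate. On spheres, almost sure convergence for this class is impossible with deterministic weights in $[0,1]$.

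Three questions remain open. We do not know whether one deterministic sequence can serve all smooth positive densities, whether positivity can be dropped, or whether such sequences exist on any closed manifold whose injectivity radius is smaller than its diameter.

## Appendix

The following lemma adapts the classical inductive proof of Sard's theorem [13].

**Lemma 5.** *Let $g$ be a smooth section of a Euclidean vector bundle over a $k$-dimensional Riemannian manifold. Suppose that $|\psi(b)-\psi(a)|\le\int_\gamma|g|\,ds$ for every $C^1$ curve $\gamma$ from $a$ to $b$. Then $\psi(\{g=0\})$ has Lebesgue measure zero.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Work in countably many charts.

Consider a zero of $g$ at which some partial derivative of $g$ is nonzero. Taking such a derivative of least order shows that the point lies on one of the countably many smooth hypersurfaces $\{\partial^\alpha g_i=0,\ \nabla\partial^\alpha g_i\ne0\}$. The hypothesis restricts to each hypersurface, so by induction these zeros have a null image.

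At the remaining zeros all derivatives vanish. Divide a compact coordinate cube into $O(r^{-k})$ cubes of side $r$. On a cube containing such a zero, $|g|\le Cr^k$, so $\psi$ oscillates by at most $Cr^{k+1}$. The image of these zeros therefore has measure $O(r)$. Let $r\to0$. ∎
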